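\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\eps{\epsilon}
\def\tr{\mathrm{tr}}
\def\vol{\mathrm{vol}}
\def\RE{\mathrm{RE}}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cD{\mathcal{D}}

\begin{document}
\title{Estimation for factor models with many factors and random loadings: a sharp sparsity boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a sparse factor model, $K$ factors load on $s$ pivotal variables, and the idiosyncratic covariance has at most $m$ nonzero entries per row, at unknown positions. We ask how large $K$ and $m$ can be if the common covariance is to be estimated. The loadings are assumed to be well conditioned and to have independent entries with bounded densities, and the idiosyncratic covariance is non-random. We prove that the decomposition is globally H\"older stable, with dimension-free constants, whenever $m/s$ is below
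$\min\{(1-K/s)/2,\,(1-K/s)^2\}$ by a fixed margin. With bounded variances and subgaussian data, least squares on the pivotal variables is then consistent in relative Frobenius norm as soon as $n/K\to\infty$. No eigenvalue gap is needed. If the communalities are of order one, the pivotal variables can be found among $p$ candidates from $O(K\log p)$ observations. For Gaussian loadings with $K$ proportional to $s$, the boundary is sharp: above it, no sample size suffices, even if the sparsity pattern is known. The estimator is not claimed to be computable in polynomial time.
\end{abstract}

\section{Introduction}

Let the i.i.d.\ observations $X_1,\dots,X_n\in\R^p$ follow the factor model
\begin{equation}\label{model}
X_\nu=Bf_\nu+u_\nu,\qquad \Sigma=\mathrm{cov}(X_\nu)=BB^T+\Sigma_u,
\end{equation}
where $B\in\R^{p\times K}$, $\mathrm{cov}(f_\nu)=I_K$, and $f_\nu$ is uncorrelated with $u_\nu$. Each row of $\Sigma_u$ has at most $m$ nonzero entries. Only the rows of $B$ in an unknown set $J$ of size $s$ are nonzero. Zhao, Zhao and Zhu (2014) called the variables in $J$ \emph{pivotal}. They proposed to detect $J$ first, and then to split $\Sigma_{JJ}$ into the common part $L=B_JB_J^T$ and the idiosyncratic part $\Sigma_{u,JJ}$ by LOREC (Luo, 2011) or POET (Fan, Liao and Mincheva, 2013).

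Screening removes the difficulty caused by $p$, but the splitting step still needs strong conditions. POET takes $K$ fixed and uses a diverging gap between the eigenvalues of the two parts. The theory of LOREC needs $m\sqrt{K/s}$ to be small. When $K$ is comparable to $s$, the two parts can have eigenvalues of the same order and neither theory applies. For diagonal $\Sigma_u$, almost every loading matrix is nevertheless identifiable below the bound of Ledermann (1937); see Shapiro (1985) and Bekker and ten Berge (1997). Such results concern the population covariance. They leave open whether a nearby covariance has a very different decomposition, so they give no sample size.

In this paper we locate the point at which estimation of $L$ becomes impossible when the loadings are random. The boundary is
\begin{equation}\label{delta}
\frac ms=\delta\Big(\frac Ks\Big),\qquad \delta(\kappa)=\min\Big\{\frac{1-\kappa}{2},\ (1-\kappa)^2\Big\}.
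\end{equation}
Suppose, for instance, that the loadings and the data are Gaussian, $J$ is known, the idiosyncratic variances are bounded, $K/s\to\kappa\in(0,1)$ and $m/s\to\mu$. If $\mu<\delta(\kappa)$, the relative Frobenius risk can be driven to zero if and only if $n/K\to\infty$. If $\mu>\delta(\kappa)$, it stays away from zero for every $n$, even when the pattern of $\Sigma_u$ is known. Thus, with $K=s/2$, each error may be correlated with almost a quarter of the others, at unknown positions, and the required sample size has the same order as if the factors were observed.

The main result is the stability theorem in Section~2. It is global, it holds for all rival sparsity patterns at once, and its constants do not depend on the dimension. Section~3 applies it to model (\ref{model}) and gives the lower bounds. Section~4 compares the results with earlier work. All proofs are in the Appendix.

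We use the following notation. For a matrix $M$, $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the singular values, continued by zeros. The Frobenius distance from $M$ to the matrices of rank at most $k$ is
$$\tau_k(M)=\Big(\sum_{i>k}\sigma_i(M)^2\Big)^{1/2}.$$
The set of symmetric matrices with at most $m$ nonzero entries per row, the diagonal included, is $\cS_m$. We write $[s]=\{1,\dots,s\}$ and $r=s-K$. The orthogonal projection on a subspace $E$ is $P_E$. Positive constants $c,C,C_i$ depend only on the numbers $\eps$ and $A$ introduced below, and $c,C$ may change from line to line.

\section{Stable separation of the low rank and the sparse part}

\subsection{The stability theorem}

Write $B_J=Z/\sqrt K$, so that $L=ZZ^T/K$. If the entries of $Z$ are of order one, so are the communalities. Fix $\eps\in(0,1/2]$ and $A\ge1$. We impose two conditions.

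\begin{description}
\item[(A1)] $1\le K<s$, $m\ge1$ and $m/s\le\delta(K/s)-\eps$.
\item[(A2)] The entries of $Z\in\R^{s\times K}$ are independent and have densities bounded by $A$.
\end{description}

Define the event
$$\cE=\{A^{-1}\sqrt s\le\sigma_K(Z)\le\sigma_1(Z)\le A\sqrt s\}.$$
Let $\cL$ be the set of positive semidefinite $s\times s$ matrices with rank at most $K$ and operator norm at most $A^2s/K$. On $\cE$ we have $L\in\cL$ and $\|L\|_F^2\asymp s^2/K$. We therefore measure the relative error of a matrix $L'$ by
$$\RE(L')=\frac{K}{s^2}\|L'-L\|_F^2 .$$

\begin{remark}
Condition (A1) gives $r\ge2\eps s$. Hence, for standard Gaussian $Z$ and a large enough $A=A(\eps)$, (A2) holds and $P(\cE^c)\le2e^{-cs}$ (Vershynin, 2011). In general the entries of $Z$ need not be centered or identically distributed.
\end{remark}

\begin{theorem}\label{stab}
There are positive constants $C,\beta,s_1$, depending only on $\eps$ and $A$, with the following property. Assume (A1), (A2) and $s\ge s_1$. Fix a symmetric $s\times s$ matrix $\Psi_0$ and a number $\rho>0$. With probability at least $1-2e^{-s}-P(\cE^c)$, all $L'\in\cL$ and $\Psi'\in\cS_m$ such that
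\begin{equation}\label{near}
\|(L'+\Psi')-(L+\Psi_0)\|_F\le\rho
\end{equation}
satisfy
\begin{equation}\label{tail}
\tau_k(L'-L)\le C\Big(\frac{2K}{k+1}\Big)^{\beta}\rho,\qquad 0\le k<2K,
\end{equation}
and, with $\alpha=1/(2\beta+1)$,
\begin{equation}\label{holder}
\RE(L')\le C\Big(\frac{K\rho^2}{s^2}\Big)^{\alpha}.
\end{equation}
\end{theorem}

By (\ref{holder}), a small relative perturbation of the sum causes a small relative change of the low rank part, whatever the dimension. By (\ref{tail}), the dependence is Lipschitz outside any fixed fraction of the directions. The case $k=0$ gives a full Lipschitz bound with a constant polynomial in $K$.

\begin{remark}
The rival pair $(L',\Psi')$ may depend on $Z$, but $\Psi_0$ may not. If the true sparse part lies in $\cS_m$ and is chosen after seeing $Z$, move it into $\Psi'$ and take $\Psi_0=0$. The conclusions then hold provided that $2m$ satisfies (A1) in place of $m$.
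\end{remark}

\subsection{Origin of the boundary}

The following count is only a guide to the proof. Two decompositions differ by a sparse matrix, say of rank $k$. Symmetric matrices of rank $k$ with $m$ entries per row have at most about $\psi_m(k)$ parameters. For a given one of them to be a difference $L-L'$, the loadings must satisfy about $\phi(k)$ equations. Here
\begin{equation}\label{phipsi}
\psi_m(k)=\int_0^k m\Big(1-\frac xs\Big)dx,\qquad
\phi(k)=\int_0^k\Big(\frac r2-\frac x4\Big)_+dx .
\end{equation}
The inequality $\psi_m\le\phi$ holds on $[0,s]$ exactly when $m/s\le\delta(K/s)$.

Under noise, the difference has singular values on many scales and no definite rank. We replace rank by a log-determinant and prove both counts in that form (Lemmas \ref{count}--\ref{mid}). This controls all but a small fraction of the singular values. For the remaining ones, a union bound over all sparsity patterns is too expensive. We treat them by an induction that uses only about $k$ columns at rank $k$ (Lemmas \ref{few} and \ref{step}).

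\section{Application to factor model}

\subsection{Pivotal variable detection}

Let $\hat\Sigma=n^{-1}\sum_\nu X_\nu X_\nu^T$. The sampling condition is as follows.

\begin{description}
\item[(A3)] The set $J$ and the matrix $\Sigma_u\in\cS_m$ are non-random, and $\max_i\Sigma_{u,ii}\le A$. Given $B$, the $X_\nu$ are i.i.d.\ with mean zero and covariance $\Sigma$, and $E\exp\{X_{\nu i}^2/(A\Sigma_{ii})\}\le2$ for all $i$.
\end{description}

A non-pivotal row of $\Sigma$ has at most $m$ nonzero entries. We therefore count large entries:
\begin{equation}\label{Jhat}
\hat J=\big\{i:\ \#\{j:|\hat\Sigma_{ij}|>\omega_n\}>m\big\},\qquad \omega_n=C_0\sqrt{(\log p)/n}.
\end{equation}
Let $b_i^T$ be the $i$th row of $B$, and put $\cE'=\{A^{-1}\le\|b_i\|\le A\text{ for all }i\in J\}$. For standard Gaussian $Z$ and $A\ge2$, $P(\cE')\to1$ when $K/\log s\to\infty$.

\begin{theorem}\label{detect}
Assume (A1)--(A3). There are constants $C_0$ and $C$ such that, if $n\ge CK\log p$, then
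$$P(\hat J=J)\ge1-p^{-1}-e^{-s}-P(\cE'^c).$$
\end{theorem}

\subsection{Estimation of the two components}

We keep the two-stage design of Zhao, Zhao and Zhu (2014), and treat $K$, $m$ and $A$ as known.

\begin{description}
\item[]\emph{Step 1}. Estimate $J$ by (\ref{Jhat}). This step is skipped when $J$ is known.
\item[]\emph{Step 2}. On the selected variables, minimize $\|\hat\Sigma_{\hat J\hat J}-L'-\Psi'\|_F$ over $L'\in\cL$ and $\Psi'\in\cS_m$, with $|\hat J|$ in place of $s$.
\end{description}

Let $(\hat L,\hat\Psi)$ be the output of Step 2 on the true set $J$. The two-stage procedure returns this pair on the event of Theorem~\ref{detect}.

\begin{theorem}\label{est}
Assume (A1)--(A3), $s\ge s_1$ and $1\le t\le n/K$. With probability at least $1-t^{-1}-2e^{-s}-P(\cE^c)$,
$$\RE(\hat L)+\frac K{s^2}\|\hat\Psi-\Sigma_{u,JJ}\|_F^2\le C\Big(\frac{tK}{n}\Big)^{\alpha},$$
$$\frac K{s^2}\,\tau_k(\hat L-L)^2\le C\Big(\frac{2K}{k+1}\Big)^{2\beta}\frac{tK}{n},\qquad 0\le k<2K.$$
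\end{theorem}

The theorem needs no eigenvalue gap and no lower bound on the nonzero entries of $\Sigma_u$.

\subsection{Sharpness of the sample size and of the boundary}

\begin{theorem}\label{lower}
Let $p=s$, let $Z$ have i.i.d.\ $N(0,1)$ entries, and let the factors and the errors be jointly Gaussian, centered and independent of $Z$.
\begin{enumerate}
\item[(i)] If $\Sigma_u=I$, then every estimator $\tilde L$ has $E\,\RE(\tilde L)\ge(1-s^{-1})K/(K+n)$.
\item[(ii)] Let $\eps s\le K\le(1-\eps)s$, $m/s\ge\delta(K/s)+\eps$ and $s\ge s_2(\eps)$. There are a constant $c=c(\eps)>0$ and a symmetric pattern $H\subset[s]^2$, with at most $m$ elements per row, such that the following holds. For every $n$ and every estimator $\tilde L$, some non-random $\Sigma_u$ supported on $H$, with eigenvalues in $[1/2,3/2]$, gives
$$P\{\RE(\tilde L)\ge c\}\ge1/2 .$$
\end{enumerate}
\end{theorem}

Since $\hat L\in\cL$, the loss $\RE(\hat L)$ has a bounded second moment when $Z$ is Gaussian. So Theorem~\ref{est} also gives $E\,\RE(\hat L)\to0$, uniformly in $\Sigma_u$, when $s\to\infty$ and $n/K\to\infty$. Together with Theorem~\ref{lower}, this proves the dichotomy stated after (\ref{delta}).

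\section{A comparison with existing results}

\subsection{LOREC, POET and convex decomposition}

Condition (A4) of Zhao, Zhao and Zhu (2014), used for LOREC, bounds the product of two coherence measures by $1/54$. For a pattern with $m$ entries in every row, the product is at least $m\sqrt{K/s}$ (Chandrasekaran et al., 2011). Hsu, Kakade and Zhang (2011) relaxed this type of condition to $mK\lesssim s$ for the most incoherent loadings. Cand\`es et al.\ (2011) allow a constant fraction of nonzero entries, but at random positions. The bound of Agarwal, Negahban and Wainwright (2012) contains a non-identifiability term that does not vanish when $m\asymp s$. The theory for POET takes $K$ fixed and $\|\Sigma_u\|$ bounded. Theorem~\ref{est} allows $K$ and $m$ both to be proportional to $s$, with an arbitrary pattern, up to the boundary.

These methods keep some advantages. They run in polynomial time and apply to deterministic loadings, whereas Step 2 is a nonconvex problem. We do not know whether the exponent $\alpha$ can be raised to $1$ in the whole region (A1). We prove sharpness of the boundary only for $K\asymp s$, and we do not claim that the sample size for screening is optimal.

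\subsection{Noiseless identifiability}

The curve (\ref{delta}) has appeared in a noiseless problem. To first order, it is the number of non-neighbours per vertex allowed in the minimum degree conjecture of Krivelevich, Lew and Michaeli (2024) for generic rigidity in dimension $K$. Jord\'an, Liu and Vill\'anyi (2025) proved that conjecture for $s\ge29K$. Garamv\"olgyi et al.\ (2025) showed that, for fixed $K$ and large $s$, almost every positive semidefinite matrix of rank $K$ is determined by any $(s+K+1)/2$ entries from each row. These results, like those on the Ledermann bound, assume exact data and a known pattern, and they give no modulus of continuity. Farn\`e (2026) studies a related quantitative question, the distance from a covariance matrix to models with fewer factors and declared residual links. To our knowledge, Theorem~\ref{stab} is the first dimension-free stability bound valid up to (\ref{delta}).

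Several devices in the proof are borrowed. The recursion in Lemma~\ref{count} is in the style of the matrix integrals of Hua (1963). Random vertex orderings were used for rigidity by Vill\'anyi (2025). The midpoint in Lemma~\ref{mid} is the averaging method of rigidity theory (Connelly and Whiteley, 2010). Lemma~\ref{few} is a metric relative of the subspace designs of Guruswami and Xing (2013).

\section{Appendix}

Besides standard concentration inequalities and bounds on the extreme singular values of random matrices (Vershynin, 2011), we use three published results.

\begin{description}
\item[(F1)] (Rudelson and Vershynin, 2015.) Let a random vector have independent coordinates with densities bounded by $A$. Its orthogonal projection on any $N$-dimensional subspace has density at most $(CA)^N$. Hence the projection lies in a given ball of radius $\theta\sqrt N$ with probability at most $(C\theta)^N$.
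\item[(F2)] (Warren, 1968; Pollack and Roy, 1993.) A family of $M\ge d$ real polynomials of degree at most two in $d$ variables takes at most $(CM/d)^d$ sign vectors in $\{-1,0,1\}^M$.
\item[(F3)] (Guruswami and Sinop, 2012.) For an $s\times s$ matrix $M$ and $1\le k\le l\le s$, some $l$ columns of $M$ span a space $E$ with
$\|(I-P_E)M\|_F^2\le\frac{l+1}{l+1-k}\tau_k(M)^2$.
\end{description}

\subsection{Proof of Theorem \ref{stab}}

Throughout this proof, (A1) and (A2) hold and $s$ is large. Multiply $L,L',\Psi_0,\Psi'$ and $\rho$ by $K/s$. Then
$$L=GG^T,\qquad G=Z/\sqrt s,\qquad \|L'\|\le A^2,$$
and on $\cE$ the singular values of $G$ lie in $[A^{-1},A]$. Put $D=L-L'$. On $\cE$ we have $\|D\|\le A^2$ and $\mathrm{rank}(D)\le2K$. Also $\RE(L')=\|D\|_F^2/K$, and (\ref{near}) reads
\begin{equation}\label{near2}
\|D-(\Psi'-\Psi_0)\|_F\le\rho .
\end{equation}
Both conclusions are trivial if $\rho>\sqrt K$, so assume $\rho\le\sqrt K$.

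For a matrix $T$, define
$$\ell_i(T)=\tfrac12\log\{1+\sigma_i(T)^2\},\qquad \ell(T)=\sum_i\ell_i(T)=\tfrac12\log\det(I+TT^T).$$

\begin{lemma}\label{count}
Let $H\subset[s]^2$ be symmetric with at most $m$ elements per row, and let $T^0$ be a symmetric matrix. Let $\mathcal T_H$ be the set of symmetric $T$ such that $T-T^0$ is supported on $H$ and has entries in $s^{-1/2}\mathbb Z$. Then
$$\sum_{T\in\mathcal T_H}\exp\Big\{-\sum_{i=1}^s w_i\ell_i(T)\Big\}\le e^{Cs^2},\qquad w_i=m\Big(1-\frac is\Big)+\frac{\eps s}4 .$$
\end{lemma}

\begin{proof}
Put $\lambda=\eps s/8$. Relabelling the indices does not change singular values. After a uniformly random relabelling, the number of elements of a given row of $H$ in positions greater than $b$ is hypergeometric with mean at most $m(1-b/s)$. By Hoeffding's inequality and a union bound over $s^2$ events, we may assume that
\begin{equation}\label{order}
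1+\#\{b'>b:(a,b')\in H\}\le m(1-b/s)+\lambda\qquad\text{for all }a,b\in[s].
\end{equation}

Let $f(a,b)$ be the value of $\ell$ at the leading $a\times b$ submatrix of $T$, with $f(a,0)=f(0,b)=0$. Write this submatrix as
$X=\left(\begin{smallmatrix}P&z\\y^T&x\end{smallmatrix}\right)$, where $x=T_{ab}$. We have
$\det(I+XX^T)=\det\left(\begin{smallmatrix}I&X\\-X^T&I\end{smallmatrix}\right)$. Taking the Schur complement of
$\left(\begin{smallmatrix}I&P\\-P^T&I\end{smallmatrix}\right)$ gives
$$\det(I+XX^T)=\det(I+PP^T)\{u_{ab}^2v_{ab}^2+(x-c_{ab})^2\},$$
where $u_{ab},v_{ab}\ge1$ and
$$u_{ab}^2=1+y^T(I+P^TP)^{-1}y,\quad v_{ab}^2=1+z^T(I+PP^T)^{-1}z,\quad c_{ab}=y^TP^T(I+PP^T)^{-1}z .$$
By the rank-one update formula, $\log u_{ab}=f(a,b-1)-f(a-1,b-1)$ and $\log v_{ab}=f(a-1,b)-f(a-1,b-1)$. Therefore
\begin{align*}
g_{ab}&:=f(a,b)-f(a-1,b)-f(a,b-1)+f(a-1,b-1)\\
&\phantom{:}=\frac12\log\Big\{1+\frac{(x-c_{ab})^2}{u_{ab}^2v_{ab}^2}\Big\}\ge0 .
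\end{align*}
Telescoping gives $\log u_{ab}=\sum_{b'<b}g_{ab'}$ and $\sum_{a,b}g_{ab}=\ell(T)$. Symmetry of $T$ gives $v_{ab}=u_{ba}$.

Reveal the entries $T_{ab}$, $a\le b$, in lexicographic order of $(b,a)$. Then $u_{ab},v_{ab},c_{ab}$ depend only on earlier entries. The function $x\mapsto e^{-\lambda g_{ab}}$ is unimodal with maximum one. So its sum over any translate of $s^{-1/2}\mathbb Z$ is at most
$$1+\sqrt s\,u_{ab}v_{ab}\int_\R(1+t^2)^{-\lambda/2}dt\le Cu_{ab}v_{ab}.$$
Summing out the free entries in reverse order, we obtain
\begin{equation}\label{kraft}
\sum_{T\in\mathcal T_H}\ \prod_{(a,b)\in H,\,a\le b}\frac{e^{-\lambda g_{ab}}}{u_{ab}v_{ab}}\le e^{Cs^2}.
\end{equation}
The product of the numerators is at least $e^{-\lambda\ell(T)}$. For the denominators, (\ref{order}) gives
\begin{align*}
\sum_{(a,b)\in H,\,a\le b}\log(u_{ab}v_{ab})
&\le\sum_{(a,b)\in H}\log u_{ab}+\sum_a\log u_{aa}\\
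&\le\sum_{a,b}g_{ab}\{m(1-b/s)+\lambda\}
=\frac ms\sum_{b=1}^{s-1}f(s,b)+\lambda\ell(T).
\end{align*}
By interlacing, $f(s,b)\le\sum_{i\le b}\ell_i(T)$. So the last expression is at most $\sum_i\{m(1-i/s)+\lambda\}\ell_i(T)$. Insert both bounds in (\ref{kraft}).
\end{proof}

\begin{lemma}\label{ball}
Let $Q$ be the projection on a uniformly random $r$-dimensional subspace of $\R^s$. For every symmetric $T$,
$$P(\|QTQ\|_F\le4A\sqrt s)\le\exp\Big\{Cs^2-\sum_{i=1}^s a_i\ell_i(T)\Big\},\qquad a_i=\tfrac12(r-\lceil i/2\rceil)_+ .$$
\end{lemma}

\begin{proof}
Let $W\in\R^{r\times s}$ have i.i.d.\ $N(0,1/s)$ entries, and let $Q$ project on its row space. Then $Q$ is independent of $\|W\|$, $P(\|W\|\le4)\ge1/2$, and $\|WTW^T\|_F\le\|W\|^2\|QTQ\|_F$. So the probability is at most $e^{Cs^2}\mathcal I$, where
$$\mathcal I=E\exp(-s\|WTW^T\|_F^2/8).$$
Let $\Gamma$ be an independent symmetric $r\times r$ matrix with density proportional to $e^{-\tr(\Gamma^2)/2}$. Let $x_1,\dots,x_r$ be the eigenvalues of $\Gamma/\sqrt s$. Then $\mathcal I=E\exp\{\mathrm i\sqrt s\,\tr(\Gamma WTW^T)/2\}$. Integrate over $W$ first, after diagonalizing $\Gamma$ and $T$. The characteristic function of $\chi_1^2$ gives
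$$\mathcal I\le E\prod_{l=1}^r\prod_{i=1}^s\{1+x_l^2\sigma_i(T)^2\}^{-1/4}.$$

The eigenvalue density is proportional to $\prod_{j<l}|x_j-x_l|\exp(-s\sum_lx_l^2/2)$. To bound its normalizing constant from below, restrict each $x_l$ to $[2l/s,(2l+1)/s]$. This gives at least
$$s^{-r}e^{-9sr/2}\prod_{l=1}^r\frac{(l-1)!}{s^{l-1}}\ge e^{-Cs^2},$$
because $s^j/j!\le e^s$.

At the cost of a factor $r!$, assume $|x_1|\le\dots\le|x_r|$. Then $\prod_{j<l}|x_j-x_l|\le\prod_l(2|x_l|)^{l-1}$. For a given $l$, keep only the factors with $i\le2l-2$, and use $1+x^2\sigma^2\ge\min(1,x^2)(1+\sigma^2)$. We get
$$(2|x_l|)^{l-1}\prod_i\{1+x_l^2\sigma_i(T)^2\}^{-1/4}
\le\{2\max(1,|x_l|)\}^{l-1}\exp\Big\{-\frac12\sum_{i\le2l-2}\ell_i(T)\Big\}.$$
The integral of $\{2\max(1,|x|)\}^se^{-sx^2/2}$ is at most $e^{Cs}$. Exactly $2a_i$ indices $l\le r$ satisfy $2l-2\ge i$. Multiplying over $l$ proves the lemma.
\end{proof}

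The next lemma reduces the global, nonlinear problem to Lemma~\ref{ball}. For a symmetric $M$, let $\mathcal B(M)$ be the set of $G\in\R^{s\times K}$ with singular values in $[A^{-1},A]$ such that
$$\|GG^T-G'G'^T-M\|_F\le2\rho\quad\text{for some }G'\in\R^{s\times K}\text{ with }\|G'\|\le A .$$

\begin{lemma}\label{mid}
With $Q$ as in Lemma~\ref{ball}, $P\{G\in\mathcal B(M)\}\le e^{Cs^2}P(\|QMQ\|_F\le4A\rho)$.
\end{lemma}

\begin{proof}
For each $G\in\mathcal B(M)$ choose a corresponding $G'$. After multiplying $G'$ on the right by an orthogonal matrix, $G^TG'$ is symmetric and positive semidefinite. Put $X=(G+G')/2$ and $Y=(G-G')/2$. Then $\|X\|,\|Y\|\le A$ and
$$X^TX\succeq\tfrac14G^TG,\qquad X^TY=Y^TX,\qquad GG^T-G'G'^T=2(XY^T+YX^T).$$

Suppose that $G_1,G_2\in\mathcal B(M)$ have midpoints with $\|X_1-X_2\|_F\le\rho$. Put $R=Y_1-Y_2$. The relations above give
$$\|X_1R^T+RX_1^T\|_F\le(2+2A)\rho,\qquad\|X_1^TR-R^TX_1\|_F\le2A\rho .$$
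The squares of the two left-hand sides add up to
$$2\|X_1R^T\|_F^2+2\|X_1^TR\|_F^2\ge\|R\|_F^2/(2A^2).$$
Hence $\|G_1-G_2\|_F\le C\rho$.

Take a maximal $\rho$-separated family of midpoints $X_1,\dots,X_N$, in the Frobenius norm. Let $\mathcal U$ be the union of the disjoint open balls of radius $\rho/2$ about them. By the preceding paragraph, $N$ balls of radius $C\rho$ cover $\mathcal B(M)$. So
$$\vol\,\mathcal B(M)\le C^{sK}\vol\,\mathcal U .$$
Let $X$ lie in the ball about $X_i$. Then $\|M-2(XY_i^T+Y_iX^T)\|_F\le4A\rho$. Thus $\|Q_XMQ_X\|_F\le4A\rho$, where $Q_X$ projects on the orthogonal complement of the column space of $X$. Also $\|X\|_F\le2A\sqrt s$.

The density of $G$ is at most $(A\sqrt s)^{sK}$. A matrix $X^*$ with i.i.d.\ $N(0,1/s)$ entries has density at least $(s/2\pi)^{sK/2}e^{-2A^2s^2}$ on $\mathcal U$. Therefore $P\{G\in\mathcal B(M)\}\le e^{Cs^2}P(X^*\in\mathcal U)$. Since $Q_{X^*}$ has the law of $Q$, the lemma follows.
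\end{proof}

\begin{lemma}\label{bulk}
On $\cE$, outside an event of probability $e^{-s^2}$, all pairs $(L',\Psi')$ satisfying (\ref{near2}) have
$$\tau_k(D)\le\big(2+e^{C_1s/(k+1)}\big)\rho\qquad\text{for all }k\ge0 .$$
\end{lemma}

\begin{proof}
We first compare the weights $a_i$ and $w_i$. Put $m^*=\min(r/2,r^2/s)$ and recall (\ref{phipsi}). We claim that $\psi_{m^*}(k)\le\phi(k)$ for $0\le k\le s$.

If $k\ge2r$, then $\psi_{m^*}(k)\le m^*s/2\le r^2/2=\phi(k)$. If $k\le2r$, the claim is the linear inequality
$$m^*\Big(1-\frac k{2s}\Big)\le\frac r2-\frac k8 .$$
When $s\le2r$, this follows from $m^*=r/2$. When $s>2r$, it holds at $k=0$, and it holds at $k=2r$ because $(r/s)(1-r/s)\le1/4$. This proves the claim.

By (A1), $\psi_m(k)\le\psi_{m^*}(k)-\eps sk/2$. Moreover $\sum_{i\le k}a_i\ge\phi(k)-k/2$ and $\sum_{i\le k}w_i\le\psi_m(k)+\eps sk/4$. So $\sum_{i\le k}(a_i-w_i)\ge\eps sk/8$ for all $k\le s$. As $\ell_i(T)$ is nonnegative and nonincreasing in $i$, summation by parts gives
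\begin{equation}\label{gain}
\sum_i(a_i-w_i)\ell_i(T)\ge\eps s\,\ell(T)/8 .
\end{equation}

Take $T^0=-\sqrt s\,\Psi_0/\rho$. There are at most $2^{s^2}$ patterns $H$. By Lemmas \ref{count}--\ref{mid} and (\ref{gain}),
$$\sum_H\ \sum_{T\in\mathcal T_H:\ \ell(T)>C_1s}P\{G\in\mathcal B(\rho T/\sqrt s)\}\le e^{Cs^2-\eps C_1s^2/8}\le e^{-s^2}$$
for a large constant $C_1$. Assume that $\cE$ holds and that none of these events occurs.

Given $(L',\Psi')$, round each entry of $\Psi'$ to a nearest multiple of $\rho/s$, keeping symmetry. Call the result $\Psi''\in\cS_m$, and put $M=\Psi''-\Psi_0$ and $T=\sqrt sM/\rho$. Then $\|D-M\|_F\le2\rho$, so $G\in\mathcal B(M)$. Since $T\in\mathcal T_H$ for some $H$, we must have $\ell(T)\le C_1s$. Thus $\sigma_{k+1}(T)\le e^{C_1s/(k+1)}$. Finally,
$$\tau_k(D)\le2\rho+\tau_k(M)\le2\rho+\rho\,\sigma_{k+1}(T).\qedhere$$
\end{proof}

We now turn to the largest singular values of $D$.

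\begin{lemma}\label{few}
There is a constant $\theta>0$ such that the following holds on $\cE$, outside an event of probability $e^{-s}$. Let $1\le l\le\eps s/4$ and $j=\lceil(1-\eps)l/2\rceil$. Let $E$ be spanned by $l$ columns of $\Psi'-\Psi_0$, for any $\Psi'\in\cS_m$. Then every $V\in\R^{K\times j}$ with orthonormal columns satisfies
$$\|(I-P_E)GV\|_F>\theta\sqrt j .$$
\end{lemma}

\begin{proof}
Let $1/\theta$ be a large integer. Fix $l$, the indices of the $l$ columns, and supports of size $m$ for these columns of $\Psi'$. For each $l$ there are at most $2^{2sl}$ choices.

Every $s\times j$ matrix with columns in $E$ lies in the image $\mathcal V$ of one fixed polynomial map of degree two. Its $d=l(m+j)$ variables are the entries on the supports and the coefficients of the linear combinations. Put $N=sj$. Since $r/2\ge m+\eps s$ and $j\le l\le\eps s/4$,
\begin{equation}\label{slack}
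N-Kj-d=rj-lm-lj\ge\eps sl/4 .
\end{equation}

The ball of radius $A\sqrt N$ about the origin of $\R^N$ meets at most $C^N$ unit lattice cubes. Divide each into cubes of side $\theta$. Within a unit cube, the small cube containing a point of $\mathcal V$ is determined by the signs of $N(1+1/\theta)$ polynomials of degree at most two in the $d$ variables. Apply (F2) and $(N/d)^d\le e^N$. It follows that the part of $\mathcal V$ in the ball is covered by $C^N\theta^{-d}$ balls of radius $\theta\sqrt N$.

The matrices $V$ have a net of radius $\theta\sqrt j$ and size at most $(3/\theta)^{Kj}$, whose members have orthonormal columns. Suppose that $\cE$ holds and the conclusion fails for $V$. Then $P_EZV$ lies in $\mathcal V$, has norm at most $A\sqrt N$, and is within $\theta\sqrt N$ of $ZV$. So, for some $V'$ in the net, $ZV'$ is within $(A+2)\theta\sqrt N$ of one of the centers. By (F1), each such event has probability at most $(C\theta)^N$.

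By (\ref{slack}), the total probability for a given $l$ is at most $(C\theta^{\eps/4})^{sl}$. This is at most $e^{-2sl}$ when $\theta$ is small. Sum over $l$.
\end{proof}

\begin{lemma}\label{step}
Suppose that $\cE$, (\ref{near2}) and the conclusion of Lemma~\ref{few} hold. Let $1\le k\le\eps s/8$ and $k'=\lfloor(1-\eps/2)k\rfloor$. Then, for a constant $C_2\ge2$,
$$\tau_{k'}(D)+\rho\le C_2\{\tau_k(D)+\rho\}.$$
\end{lemma}

\begin{proof}
Put $l=\lfloor(1+\eps/2)k\rfloor$ and $j=\lceil(1-\eps)l/2\rceil$. Then $(l+1)/(l+1-k)\le1+2/\eps$. Apply (F3) to $\Psi'-\Psi_0$ and use (\ref{near2}). We obtain a space $E$, spanned by $l$ columns of $\Psi'-\Psi_0$, with
$$b:=\|(I-P_E)D\|_F\le C\{\tau_k(D)+\rho\}.$$

We first show that, if the columns of $F=F_1+F_2$ lie in the column space of $G$, then
\begin{equation}\label{use}
\sigma_j(F)\le C\big\{j^{-1/2}\|(I-P_E)F_1\|_F+\|F_2\|\big\}.
\end{equation}
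Write $F=GR$, so that $\sigma_j(F)\le A\sigma_j(R)$. If $\sigma_j(R)>0$, let $V$ and $V'$ hold the first $j$ left and right singular vectors of $R$. By Lemma~\ref{few},
$$\theta\sqrt j\,\sigma_j(R)\le\|(I-P_E)GRV'\|_F\le\|(I-P_E)F_1\|_F+\sqrt j\,\|F_2\|.$$
This proves (\ref{use}).

Let $P$ project on the column space of $G$. Let $P'$ project on a $K$-dimensional space containing the column space of $L'$. Apply (\ref{use}) to $F=F_1=D(I-P')=L(I-P')$. Since the nonzero eigenvalues of $L$ are at least $A^{-2}$, we get $\sigma_j\{P(I-P')\}\le Cb/\sqrt j$.

As $P$ and $P'$ have equal ranks, $P(I-P')$ and $(I-P)P'$ have the same singular values, namely the sines of the principal angles. Also $(I-P)D=-(I-P)P'L'$. Hence $\sigma_j\{(I-P)D\}\le Cb/\sqrt j$. So there is an orthogonal projection $\Pi$ of corank $j-1$ with
$$\|(I-P)D\Pi\|\le Cb/\sqrt j .$$
Apply (\ref{use}) again, with $F_1=D\Pi$ and $F_2=-(I-P)D\Pi$. This gives $\sigma_j(PD\Pi)\le Cb/\sqrt j$. From $D=PD\Pi+(I-P)D\Pi+D(I-\Pi)$ we conclude that
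$$\sigma_{2j-1}(D)\le Cb/\sqrt j .$$

Now $2j-2<(1-\eps)l\le(1-\eps/2)k$, so $2j-1\le k'+1$. Also $j\ge k/4$. Therefore
$$\tau_{k'}(D)^2\le\tau_k(D)^2+k\,\sigma_{2j-1}(D)^2\le\tau_k(D)^2+Cb^2.\qedhere$$
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{stab}]
Work on $\cE$, outside the exceptional events of Lemmas \ref{bulk} and \ref{few}. Put $k_0=\min(2K,\lfloor\eps s/8\rfloor)$. Then $\tau_{k_0}(D)\le C\rho$. This follows from $\mathrm{rank}(D)\le2K$ if $k_0=2K$, and from Lemma~\ref{bulk} otherwise.

Starting at $k_0$, each use of Lemma~\ref{step} multiplies the index by at most $1-\eps/2$. So the index is at most $k$ after no more than $1+(2/\eps)\log\{2K/(k+1)\}$ steps. This proves (\ref{tail}) with $\beta=(2/\eps)\log C_2$.

For (\ref{holder}), put $x=\rho^2/K\le1$ and $k=\lfloor Kx^\alpha\rfloor$. Then
$$\|D\|_F^2/K\le A^4k/K+\tau_k(D)^2/K\le A^4x^\alpha+Cx^{1-2\alpha\beta}\le Cx^\alpha .$$
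In the original scale $x=K\rho^2/s^2$, as required.
\end{proof}

\subsection{Proofs of Theorems \ref{detect} and \ref{est}}

\begin{proof}[Proof of Theorem \ref{detect}]
On $\cE'$ all variances are at most $A^2+A$. For large $C_0$, Bernstein's inequality gives $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\omega_n$ with conditional probability at least $1-p^{-1}$. Then no $i\notin J$ is selected.

Fix $i\in J$ and condition on $b_i$. By (F1), the events $|b_i^Tb_j|\le\theta\|b_i\|/\sqrt K$, $j\in J\setminus\{i\}$, each have probability at most $C\theta$. They are conditionally independent. So at least $\eps s$ of them occur with probability at most $2^s(C\theta)^{\eps s}\le e^{-2s}$, for a small constant $\theta$.

Take a union bound over $i\in J$. On $\cE'$, outside an event of probability $e^{-s}$, each pivotal row has more than $s-1-\eps s-m$ indices $j$ with $\Sigma_{u,ij}=0$ and $|\Sigma_{ij}|>\theta/(A\sqrt K)$. By (A1), $s-1-\eps s-m\ge m$. If $n\ge CK\log p$ with $C$ large, these entries exceed $2\omega_n$. So every $i\in J$ is selected.
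\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
On $\cE$ we have $\tr(\Sigma_{JJ})\le(A^2+A)s$. So (A3) gives
$$E\big(\|\hat\Sigma_{JJ}-\Sigma_{JJ}\|_F^2\mid B\big)\le\frac Cn\{\tr(\Sigma_{JJ})\}^2\le\frac{C_3s^2}{n}.$$
On $\cE$ the true pair is feasible in Step 2. Hence $\|\hat L+\hat\Psi-\Sigma_{JJ}\|_F\le2\|\hat\Sigma_{JJ}-\Sigma_{JJ}\|_F$. By Markov's inequality, (\ref{near}) holds with $\Psi_0=\Sigma_{u,JJ}$ and $\rho^2=4C_3ts^2/n$, with conditional probability at least $1-t^{-1}$. Apply Theorem~\ref{stab}, and use $\|\hat\Psi-\Sigma_{u,JJ}\|_F\le\|\hat L-L\|_F+\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We return to the original scale $L=ZZ^T/K$. Constants now depend only on $\eps$. For a pattern $H$, let $L_{H^c}$ denote the entries of $L$ outside $H$.

\begin{lemma}\label{hide}
Under the assumptions of Theorem~\ref{lower}(ii), there are a symmetric pattern $H$ and an event $\cF$ determined by $Z$ with the following properties. The pattern contains the diagonal and has at most $m$ elements per row. The event satisfies $P(\cF)\ge3/4$ and $\cF\subset\{\|Z\|\le3\sqrt s\}$. For every measurable $\varphi$ and every $\gamma\in(0,1)$,
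\begin{equation}\label{hidden}
P\big(\cF,\ \|\varphi(L_{H^c})-L\|_F\le\gamma\sqrt s\big)\le e^{Cs^2}\gamma^{cs^2}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $\gamma$ below a small constant.

\medskip
\emph{Case 1: $K\le s/2$.} Here $m\ge r/2+\eps s$. Put $k=\lfloor\eps s/8\rfloor$. Split $[s]$ into a set $I_0$ of size $K-k$ and two sets $I_1,I_2$ whose sizes differ by at most one. Then $s/4\le|I_1|,|I_2|\le m-1$. Let $H$ consist of the diagonal, $I_1\times I_2$ and $I_2\times I_1$.

Let the columns of $N\in\R^{K\times k}$ be an orthonormal basis of the kernel of $Z_{I_0}$, chosen as a function of $Z_{I_0}$. The matrices $Z_1=Z_{I_1}N$ and $Z_2=Z_{I_2}N$ are standard Gaussian, and $k\le s/16$. So the event
$$\cF_1=\{\sigma_k(Z_1)\ge\sqrt s/8,\ \sigma_k(Z_2)\ge\sqrt s/8\}$$
has probability tending to one. Take $\cF=\cF_1\cap\{\|Z\|\le3\sqrt s\}$.

Let $O$ be an independent Haar orthogonal $k\times k$ matrix. Replace $Z_{I_2}$ by $Z_{I_2}(I-NN^T+NON^T)$. This preserves the law of $Z$, the event $\cF_1$ and the value of $L_{H^c}$. The block $L_{I_2I_1}$ becomes $Z_2OZ_1^T/K$ plus a term free of $O$. Hence, given $Z\in\cF_1$, the values of $O$ for which $\|\varphi-L\|_F\le\gamma\sqrt s$ lie in a Frobenius ball of radius $t\sqrt k$, where $t=C\gamma$.

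If $O$ lies in this ball, at least $k/4$ of its first $\lceil k/2\rceil$ columns are within $2t$ of prescribed vectors. Given the earlier columns, each of these columns is uniform on the unit sphere of a space of dimension at least $k/2$. So the ball has probability at most $2^k(Ct)^{(k/2-1)k/4}$. This proves (\ref{hidden}).

\medskip
\emph{Case 2: $K>s/2$.} Here $m\ge r^2/s+\eps s$. We find a pattern $H_1$ outside which the entries of $L$ have a suitably bounded joint density, and then enlarge it.

\emph{The pattern.} Put $q=\lceil4/\eps\rceil+2$ and $t=\lfloor s/q\rfloor$. Write $K=\sum_{a\le t}K_a$ and $r=\sum_{a\le t}r_a$, with the summands of each sum as equal as possible. Split $[s]$ into $t$ blocks of sizes $s_a=K_a+r_a$. These sizes are bounded, and $r_a/s_a\le r/s+\eps/2$.

For each ordered pair $a\ne b$, choose independently a uniformly random subset $I_{ab}$ of block $a$, of size $r_a$. Let $H_1$ consist of the diagonal blocks and the sets $I_{ab}\times I_{ba}$. A row in block $a$ has expected size at most $s_a+rr_a/s_a\le s_a+r^2/s+\eps s/4$. By Hoeffding's inequality, some choice has all row sizes at most $r^2/s+\eps s/2\le s/2$. Fix such a choice.

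Add each remaining unordered pair independently with probability $\eps/4$. Some outcome is a pattern $H\supset H_1$ with row sizes at most $m$ and with $d_1\ge\eps s^2/32$ new pairs.

For each block choose $U_a\in\R^{s_a\times K_a}$, depending only on $(s_a,K_a)$, with orthonormal columns and with every $K_a$ rows linearly independent. An orthonormalized Vandermonde matrix will do. Put $U=\mathrm{diag}(U_1,\dots,U_t)$. We claim that
\begin{equation}\label{inj}
\|\Omega U\|_F\ge c\|\Omega\|_F\quad\text{for every symmetric $\Omega$ vanishing on }H_1 .
\end{equation}
Indeed, suppose that an off-diagonal block satisfies $\Omega_{ab}U_b=0$ and $\Omega_{ab}^TU_a=0$. Its rows indexed by $I_{ab}$ have at most $K_b$ nonzero entries, so they vanish. Its columns then have at most $K_a$ nonzero entries, so they vanish too. The number of possible block configurations is bounded in terms of $\eps$. So this injectivity holds with a uniform constant, and summing over blocks gives (\ref{inj}). As $U$ is real, (\ref{inj}) also holds for complex symmetric $\Omega$.

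\emph{The Jacobian.} Let $h(Z)\in\R^d$ list the entries $(ZZ^T)_{ij}/\sqrt s$ with $i<j$ and $(i,j)\notin H_1$. Its Jacobian matrix $\nabla h(Z)$ is linear in $Z$. The transpose of this matrix sends the free entries of $\Omega$ to $\Omega Z/\sqrt s$. For real or complex $Z$, put
$$\cD(Z)=\det\{\nabla h(Z)\nabla h(Z)^*\}.$$
By the Cauchy--Binet formula, $\cD$ is the sum of the squared moduli of the $d\times d$ minors, which are homogeneous polynomials of degree $d$. So $\log\cD$ is subharmonic, or identically $-\infty$, on every complex line. Its positive part is integrable under any Gaussian law.

Let $W=Z+\mathrm iZ'$, where $Z'$ is an independent copy of $Z$. For each real $\vartheta$, the matrix $\frac12e^{-\mathrm i\vartheta}(W+e^{2\mathrm i\vartheta}\overline W)$ has the law of $Z$. Likewise, $UU^TW+e^{\mathrm i\vartheta}(I-UU^T)W$ has the law of $W$. Average over $\vartheta$ and use the sub-mean inequality twice. This gives
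$$E\log\cD(Z)\ge-2d\log2+E\log\cD(W)\ge-2d\log2+E\log\cD(U\Gamma),$$
where $\Gamma=U^TW$ is a $K\times K$ complex Gaussian matrix.

At $U\Gamma$, the transposed Jacobian is the map $\Omega\mapsto\Omega U$ followed by right multiplication by $\Gamma/\sqrt s$. The second map has singular values $\sigma_i(\Gamma)/\sqrt s$, each with multiplicity $s$. By (\ref{inj}) and interlacing,
\begin{align*}
\log\cD(U\Gamma)&\ge-Cs^2+s\sum_{i=1}^K\log\min\{1,\sigma_i(\Gamma)^2/s\}\\
&\ge-Cs^2+s\log\det(\Gamma\Gamma^*/s)-\|\Gamma\|_F^2 .
\end{align*}
Now $\det(\Gamma\Gamma^*)$ is distributed as a product of independent $\chi^2_{2i}$ variables, $i\le K$, and $E\log\chi^2_{2i}\ge\log i$. So $E\log\det(\Gamma\Gamma^*/s)\ge\log(K!/s^K)\ge-s$. Therefore $E\log\cD(Z)\ge-Cs^2$.

On the other hand, $E\{\log\cD(Z)\}_+\le E\|\nabla h(Z)\|_F^2\le s^2$. Apply Markov's inequality to the negative part of $\log\cD(Z)$. For a large constant $C_4$, the event
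$$\cF=\{\cD(Z)\ge e^{-C_4s^2},\ \|Z\|\le3\sqrt s\}$$
has probability at least $3/4$.

\emph{The density.} On $\cF$, one of the at most $2^{sK}$ minors has modulus at least $e^{-Cs^2}$. Fix a minor and condition on the entries of $Z$ that do not index its columns. In the other $d$ entries, $h$ is a map $\R^d\to\R^d$ of degree at most two. By B\'ezout's theorem, each value has at most $2^d$ nondegenerate preimages. The Gaussian density is at most one. The area formula and a sum over the minors give
\begin{equation}\label{dens}
P\{\cF,\ h(Z)\in\mathcal A\}\le e^{Cs^2}\vol(\mathcal A)\quad\text{for all Borel sets }\mathcal A\subset\R^d .
\end{equation}

Split $h=(h_0,h_1)$, where $h_0$ lists the pairs outside $H$ and $h_1$ lists the $d_1$ pairs in $H\setminus H_1$. On the event in (\ref{hidden}), $\|h_0\|\le9s$ and $h_1$ is within $\gamma s$ of a function of $h_0$. In any dimension, a ball of radius $s$ has volume at most $e^{\pi s^2}$, as $\int e^{-\pi\|x\|^2}dx=1$. So $h(Z)$ lies in a fixed set of volume at most $e^{Cs^2}\gamma^{d_1}$. Now (\ref{dens}) gives (\ref{hidden}).
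\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(i) Fix $i\ne j$. Reveal $b_j$ and the $n\times K$ matrix $F$ of factors, in addition to the data. The posterior covariance of $b_i$ is $V=(KI+F^TF)^{-1}$. So the mean squared error for $L_{ij}=b_i^Tb_j$ is at least
$$E(b_j^TVb_j)=\frac{E\,\tr V}{K}\ge\frac{K}{E\,\tr(V^{-1})}=\frac1{K+n}.$$
Sum over $i\ne j$.

(ii) Take $H$ and $\cF$ from Lemma~\ref{hide}. Let $d_H$ be the number of pairs $i\le j$ in $H$. Put $\Sigma_u=I+S$, where $S$ is independent of $Z$ and uniform on the set of symmetric matrices supported on $H$ with $\|S\|\le1/2$.

This set has volume at least $\frac12(c/\sqrt s)^{d_H}$ in the coordinates $(S_{ij})_{i\le j}$. Indeed, for small $c$, independent uniform entries on $[-c/\sqrt s,c/\sqrt s]$ give $\|S\|\le1/2$ with probability at least $1/2$. So, given $Z$, the vector $y$ of entries of $\Sigma$ on $H$ has density at most $2(\sqrt s/c)^{d_H}$. On $\cF$, $y$ lies in a fixed ball of radius $C\sqrt s$. This ball has volume at most $(C/\sqrt s)^{d_H}e^{\pi s^2}$.

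Write $X_\nu=\Sigma^{1/2}\xi_\nu$, with standard Gaussian $\xi_\nu$ independent of $(Z,S)$, and condition on the $\xi_\nu$. Then $\tilde L$ is a function of $\Sigma$, that is, of $(L_{H^c},y)$. Integrate over $y$ and apply (\ref{hidden}) for each fixed $y$. We obtain
$$P\big(\cF,\ \|\tilde L-L\|_F\le\gamma\sqrt s\big)\le e^{Cs^2}\gamma^{cs^2}\le1/4$$
for a small constant $\gamma$. So, with probability at least $1/2$,
$$\RE(\tilde L)\ge\gamma^2K/s\ge\eps\gamma^2 .$$
This holds on average over $S$, and hence for some fixed $S$.
\end{proof}

\section*{References}
\begin{description}
\item Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. {\it Annals of Statistics}, {\bf 40}, 1171--1197.
\item Bekker, P. A. and ten Berge, J. M. F. (1997). Generic global identification in factor analysis. {\it Linear Algebra and its Applications}, {\bf 264}, 255--263.
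\item Cand\`es, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? {\it Journal of the ACM}, {\bf 58}, Article 11.
\item Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. {\it SIAM Journal on Optimization}, {\bf 21}, 572--596.
\item Connelly, R. and Whiteley, W. (2010). Global rigidity: the effect of coning. {\it Discrete and Computational Geometry}, {\bf 43}, 717--735.
\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. {\it Journal of the Royal Statistical Society, Series B}, {\bf 75}, 603--680.
\item Farn\`e, M. (2026). Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.
\item Garamv\"olgyi, D., Jackson, B., Jord\'an, T. and Vill\'anyi, S. (2025). Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
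\item Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. {\it Proceedings of SODA 2012}, 1207--1214.
\item Guruswami, V. and Xing, C. (2013). List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. {\it Proceedings of STOC 2013}, 843--852.
\item Hsu, D., Kakade, S. M. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. {\it IEEE Transactions on Information Theory}, {\bf 57}, 7221--7234.
\item Hua, L. K. (1963). {\it Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains}. American Mathematical Society.
\item Jord\'an, T., Liu, X. and Vill\'anyi, S. (2025). Degree sum conditions for graph rigidity. arXiv:2510.25689.
\item Krivelevich, M., Lew, A. and Michaeli, P. (2024). Minimum degree conditions for graph rigidity. arXiv:2412.14364.
\item Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. {\it Psychometrika}, {\bf 2}, 85--93.
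\item Luo, X. (2011). High dimensional low rank and sparse covariance matrix estimation via convex minimization. arXiv:1111.1133.
\item Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. {\it Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, {\bf 316}, 573--577.
\item Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. {\it International Mathematics Research Notices}, {\bf 2015}, 9594--9617.
\item Shapiro, A. (1985). Identifiability of factor analysis: some results and open problems. {\it Linear Algebra and its Applications}, {\bf 70}, 1--7.
\item Vershynin, R. (2011). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\item Vill\'anyi, S. (2025). Every $d(d+1)$-connected graph is globally rigid in $\R^d$. {\it Journal of Combinatorial Theory, Series B}, {\bf 173}, 1--13.
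\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. {\it Transactions of the American Mathematical Society}, {\bf 133}, 167--178.
\item Zhao, J., Zhao, H. and Zhu, L. (2014). Estimation for ultra-high dimensional factor model: a pivotal variable detection-based approach. arXiv:1409.5732.
\end{description}

\end{document}
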